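\documentclass[12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{asu}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sign}{\operatorname{Sign}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\act}{\operatorname{act}}
\newcommand{\dpw}{\operatorname{dpw}}
\newcommand{\sd}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Finite time anti-synchronization of complex-valued neural networks with asynchronous delays: the exact number of sign terms and the optimal settling time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how many complex sign terms (relays) are needed for the finite time anti-synchronization of master-slave complex-valued neural networks. The delays are independent, unknown, bounded by $\tau$, and subject to no rate bound. We assume that the activations are odd and Lipschitz, that the delayed ones are injective, and that the master has an equilibrium. Among well-posed controllers made of continuous terms and relays, with prescribed switching times allowed, the least number of relays is an explicit width $w$ of the graph of delayed connections. It equals the directed pathwidth of this graph or exceeds it by one. With $r\ge w$ relays, the infimum of the worst-case settling time over a ball of initial errors is exactly $(L_r-1)\tau$, where $L_r$ is the length of a shortest search of the graph by $r$ searchers. The upper bounds come from a memoryless time-periodic controller. The lower bounds use smooth delays and also cover centralized controllers with memory. For linear delayed activations and $n$ neurons, one relay suffices when all delays coincide, while two different delays force at least $\lfloor n/5\rfloor$ relays for generic weights. Finally, the formulas are evaluated for a chain of neurons.
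\end{abstract}

\end{frontmatter}

\section{Introduction}

Complex-valued neural networks (CVNNs) process the amplitude and the phase of a signal together, and their dynamics has received much attention. In applications, each connection has its own transmission delay. Such delays are called asynchronous \cite{liuchen}, and they are often time-varying and hard to measure.

Synchronization and anti-synchronization (A-SYN) are two basic goals for a master-slave pair of networks. In A-SYN, the sum of the two states is driven to zero. Finite time A-SYN asks this sum to vanish exactly after some time, although old errors keep arriving through the delayed connections. One can subtract the delayed terms in the controller, but only if the delays are known.

Several works avoid this requirement. In \cite{wang18}, Wang and Chen obtain finite time A-SYN of real-valued networks from the current error alone, with a proof in two phases. In \cite{liuli}, Liu and Li treat CVNNs with bounded asynchronous delays. They apply the feedback
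\begin{align}\label{old}
-\sign(e)\big[\mu|e|+\rho|e|^\beta+\eta\big]
\end{align}
to the real and imaginary parts of the error of every neuron. Their simulations show that $\mu$ and $\rho$ can be much smaller than their criteria require, with $\eta$ left unchanged. In \cite{liu20}, Liu removes the power term and allows unbounded delays and adaptive gains. The discontinuous term $\eta\sign(e)$ remains at every node, even in the pinning scheme of that paper. This term is the source of chattering, so one would like to use it sparingly. On the negative side, Efimov et al.\ \cite{efimov} give a necessary condition for finite time convergence of delay equations. We know of no earlier result on how many discontinuous terms are required.

The answer turns out to come from graph searching, where a team of searchers must clear a graph of an invisible fugitive. The size of the team is governed by pathwidth \cite{kinnersley,bienstock} and, for digraphs, by directed pathwidth \cite{barat,hunter,yang}. The number of steps of a search is studied in \cite{dereniowski}, and a pursuit game with travel times chosen by the pursuer in \cite{blind}. These works are combinatorial. In network control, a related result is that prescribing the states on a feedback vertex set determines the asymptotic behavior of a dissipative network without delays \cite{fiedler}. That set is fixed, whereas our sign terms move.

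In view of these works, we ask how far the $n$ complex sign terms of \cite{liuli} can be reduced, and at what cost in time. Under Assumptions \ref{a1} and \ref{a2} and for the controllers of Definition \ref{ctrl}, we prove the following.
\begin{enumerate}
\item For independent unknown delays, the least number of sign terms is a width $w$ of the delayed connection graph, equal to its directed pathwidth or one more. A chain needs at most two, whatever its length. All $n$ are needed exactly when no delayed weight is zero.
\item For every number $r\ge w$ of sign terms, the optimal worst-case settling time on a ball of initial errors is an explicit integer multiple of the delay bound.
\item The cost is caused by asynchrony. For linear delayed activations and generic weights, the number of sign terms is at most $1$ for one common delay, at least $\lfloor n/5\rfloor$ for two delays, and exactly $n$ for independent delays.
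\end{enumerate}

Section \ref{model} presents the networks, the controllers and the graph parameters. Section \ref{main} states and proves the results. Section \ref{nu} works out an example, and Section \ref{conclude} lists the questions left open.

\textit{Notations.} Let $[n]=\{1,\dots,n\}$, and let $\mathbf 1_j$ be the $j$-th unit vector. The superscripts $\ell=R,I$ denote real and imaginary parts, and $a^+=\max(a,0)$. For $v\in\C^n$, put $\|v\|=\max_{j,\ell}|v_j^\ell|$. The space $\mathcal C$ of continuous maps $[-\tau,0]\to\C^n$ carries the supremum norm, and $y_t(\alpha)=y(t+\alpha)$ for $\alpha\in[-\tau,0]$. Spans and dimensions are taken over $\C$.

\section{Model description}\label{model}

Following \cite{liuli}, consider the master and slave networks
\begin{align}
\dot x_j(t)&=-d_jx_j(t)+\sum_{k=1}^na_{jk}f_k(x_k(t))+\sum_{k=1}^nb_{jk}g_k(x_k(t-\tau_{jk}(t)))+H_j,\label{master}\\
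\dot y_j(t)&=-d_jy_j(t)+\sum_{k=1}^na_{jk}f_k(y_k(t))+\sum_{k=1}^nb_{jk}g_k(y_k(t-\tau_{jk}(t)))\nonumber\\
&\qquad+H_j+u_j(t),\label{slave}
\end{align}
where $j\in[n]$, $d_j>0$, and $a_{jk},b_{jk},H_j\in\C$. We write $D=\mathrm{diag}(d_j)$, $A=(a_{jk})$ and $B=(b_{jk})$. The initial functions are $\Phi,\Psi\in\mathcal C$. The delays are measurable functions with values in $[0,\tau]$, where $\tau>0$. Except in Theorem \ref{t3}, they may be chosen independently of one another. The A-SYN error is $e=x+y$, and $e_0=\Phi+\Psi$ is its initial segment.

\begin{asu}\label{a1}
The functions $f_k,g_k:\C\to\C$ are odd and globally Lipschitz. We denote by $\gamma$ a common Lipschitz constant with respect to the modulus.
\end{asu}

\begin{asu}\label{a2}
Each $g_k$ is injective, and (\ref{master}) has an equilibrium $x^*$.
\end{asu}

Assumption \ref{a1} follows from the assumptions of \cite{liuli}. Assumption \ref{a2} is used only for lower bounds. Injectivity holds, for instance, for $\tanh z^R+i\tanh z^I$, but not for the saturation in the example of \cite{liuli}. An equilibrium exists if $H=0$, and also, by Brouwer's theorem, if the activations are bounded.

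For real $\sigma$, let $\Sign\sigma=\{\sigma/|\sigma|\}$ if $\sigma\ne0$, and let $\Sign0=[-1,1]$. For complex $\sigma$, put $\Sign\sigma=\Sign\sigma^R+i\Sign\sigma^I$. One such complex sign term is called a \emph{relay}. On vectors, $\Sign$ acts componentwise.

\begin{mydef}\label{ctrl}
An \emph{$r$-relay controller} has the form
\begin{align}\label{general}
\begin{aligned}
u(t)&=U(t,z_t)+V(t,z_t)s(t),\\
\dot\zeta(t)&=U_0(t,z_t)+V_0(t,z_t)s(t),\qquad s(t)\in\Sign\sigma(t,z_t)\subset\C^r.
\end{aligned}
\end{align}
Here $z=(x,y,\zeta)$, the optional finite-dimensional state $\zeta$ has a fixed continuous initial function, and $V,V_0$ are complex matrices with $r$ columns. The maps $U,V,U_0,V_0,\sigma$ do not depend on the functions $\tau_{jk}$. They are bounded on bounded sets, and continuous except at a prescribed, locally finite set of switching times.

A solution is a locally absolutely continuous $z$ that, with some measurable $s$, satisfies (\ref{master})--(\ref{general}) almost everywhere. The controller is required to be \emph{well-posed}: for given initial functions, solutions exist on $[0,\infty)$, and for each $T$ all solutions on $[0,T]$ are bounded by a constant independent of the delays.
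\end{mydef}

Well-posedness is automatic if $U,V,U_0,V_0$ grow at most linearly in $z_t$, locally uniformly in $t$. The bound then follows from Gronwall's inequality. A solution is obtained by replacing $\Sign$ with saturations of growing slope, applying the Carath\'eodory existence theorem \cite{hale}, and passing to the limit.

The feedback (\ref{old}), with the same $\eta$ for the real and imaginary parts, is an $n$-relay controller. Definition \ref{ctrl} also allows centralized laws, state-dependent relay directions, fixed and distributed delays, and adaptive or super-twisting dynamics.

\begin{mydef}
The \emph{settling time} of a solution is $\inf\{T\ge0:e(t)=0\text{ for all }t\ge T\}$. A controller \emph{achieves finite time A-SYN} if every solution has a finite settling time, for all initial functions and all $C^\infty$ delays. For $K>0$, its \emph{worst-case settling time} is the supremum over these solutions with $\|e_0\|\le K$. Let $T_r(K)$ be the infimum of this quantity over the $r$-relay controllers that achieve finite time A-SYN.
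\end{mydef}

Next, we introduce the graph parameters. The delayed connection graph has an arc $k\to j$ whenever $b_{jk}\neq0$, loops included. For $S,J\subseteq[n]$, put
\[
N(S)=\{j:b_{jk}\ne0\text{ for some }k\in S\},\qquad c(S,J)=|N(S)\setminus J|.
\]
The function $c$ is nondecreasing in $S$ and nonincreasing in $J$.

\begin{mydef}
The \emph{width} of the network is
\[
w=\min\ \max_{1\le i\le n}c(X_i,X_{i-1}),
\]
where the minimum is over all chains $\emptyset=X_0\subset X_1\subset\dots\subset X_n=[n]$ with $|X_i|=i$. Given $r$, we call $S\to J$ a \emph{move} if $c(S\cup J,J)\le r$. Let $L_r(S)\in\{0,1,\dots,\infty\}$ be the least number of moves leading from $S$ to $\emptyset$, and put $L_r=L_r([n])$.
\end{mydef}

One may think of $S$ and $J$ as the neurons that carry an error before and after one stage of the control. Every neuron outside $J$ that listens to $S\cup J$ needs a relay during this stage. Directly from the definition,
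\begin{align}\label{Lprop}
S'\subseteq S\ \Rightarrow\ L_r(S')\le L_r(S),\qquad S\to J\ \Rightarrow\ L_r(J)\ge L_r(S)-1.
\end{align}

Replacing $c(X_i,X_{i-1})$ by $c(X_i,X_i)$ in the definition of $w$ gives the directed vertex separation number. This number equals the directed pathwidth $\dpw$ \cite{yang}, and for a symmetric graph it equals the usual pathwidth \cite{kinnersley}. Since $X_i\setminus X_{i-1}$ is a single neuron,
\begin{align}\label{pw}
\dpw\le w\le\dpw+1,\qquad\text{and }w=\dpw+1\text{ if all }b_{jj}\ne0.
\end{align}

The next lemma is the version, for our moves, of the fact that recontamination does not help a search. Its proof adapts the submodularity method of \cite{bienstock,barat}.

\begin{lem}\label{mono}
If $r\ge w$, then $L_r\le n$. If $r<w$, then $L_r=\infty$.
\end{lem}

\begin{proof}
If $r\ge w$, an optimal chain read backwards is a sequence of $n$ moves. For the second claim, we use
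\begin{align}\label{sub}
c(S\cup S',J\cup J')+c(S\cap S',J\cap J')\le c(S,J)+c(S',J').
\end{align}
To check it, write $c(S,J)=|P|-|J|$ with $P=N(S)\cup J$, and define $P'$ likewise. The corresponding sets for the two terms on the left are $P\cup P'$ and a subset of $P\cap P'$.

Call $X$ \emph{good} if there is a chain $\emptyset=X_0\subseteq\dots\subseteq X_q=X$ with $c(X_i,X_{i-1})\le r$ for all $i$. We claim that if $S\to J$ and $J$ lies in a good set $X$, then $S$ lies in a good set.

Replacing $S$ by $S\cup J$, we have $J\subseteq S$ and $c(S,J)\le r$. Choose $Y$ with $J\subseteq Y\subseteq X$ that minimizes $c(Y,Y)$. By (\ref{sub}), monotonicity and this choice,
\[
c(X_i\cap Y,X_{i-1}\cap Y)\le r+c(Y,Y)-c(X_i\cup Y,X_i\cup Y)\le r.
\]
Hence $Y$ is good. In the same way,
\[
c(S\cup Y,Y)\le r+c(Y,Y)-c(S\cap Y,J)\le r+c(Y,Y)-c(J,J)\le r.
\]
Hence $S\cup Y$ is good, which proves the claim.

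If $L_r<\infty$, backward induction along the moves shows that $[n]$ is good. Refining its chain to steps of one neuron does not increase the largest value of $c$. Thus $w\le r$.
\end{proof}

\section{Main results}\label{main}

We first construct a controller, and then show that neither its number of relays nor its settling time can be improved.

Let $r\ge w$ and $L=L_r$, and fix moves $[n]=S_0\to S_1\to\dots\to S_L=\emptyset$. The sets
\[
P_i=N(S_{i-1}\cup S_i)\setminus S_i,\qquad i=1,\dots,L,
\]
have at most $r$ elements. Choose $K,\rho>0$ and $0<\beta<1$, and put
\[
\kappa=\sqrt2\,\gamma\max_j\sum_{k=1}^n|b_{jk}|,\qquad \delta=\frac{K^{1-\beta}}{\rho(1-\beta)},\qquad h=\tau+\delta.
\]
Let $\chi_j$ be the $Lh$-periodic function that, on $[(i-1)h,ih)$, equals $1$ if $j\in P_i$ and $0$ otherwise. For $\ell=R,I$, define
\begin{align}\label{new}
u_j^\ell={}&-\Big[2H_j+\sum_{k=1}^na_{jk}\big(f_k(x_k)+f_k(y_k)\big)\Big]^\ell\nonumber\\
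&-\mu e_j^\ell-\rho\sign(e_j^\ell)|e_j^\ell|^\beta-\eta\chi_j(t)s_j^\ell,\qquad s_j^\ell\in\Sign e_j^\ell.
\end{align}
Only the last term is discontinuous in the state, and it acts on at most $r$ neurons at a time. So (\ref{new}) is a memoryless $r$-relay controller of linear growth.

\begin{thm}\label{t1}
Suppose that Assumption \ref{a1} holds, $r\ge w$, and
\[
a:=\min_jd_j+\mu>\kappa,\qquad \eta\ge\kappa K.
\]
Choose $\epsilon>0$ with $\kappa\exp(\epsilon\tau)\le a-\epsilon$. Put $T_1=0$ if $\|e_0\|\le K$, and $T_1=\tau+\epsilon^{-1}\ln(\|e_0\|/K)$ otherwise. Let $t_0$ be the first multiple of $Lh$ with $t_0\ge T_1$. Then, for all measurable delays, every solution under (\ref{new}) satisfies $\|e(t)\|\le\|e_0\|\exp(-\epsilon t)$ for $t\ge0$, and
\[
e(t)=0\qquad\text{for all }t\ge t_0+(L_r-1)\tau+L_r\delta.
\]
\end{thm}

\begin{proof}
The error satisfies
\begin{align}\label{closed}
\dot e_j^\ell=-(d_j+\mu)e_j^\ell-\rho\sign(e_j^\ell)|e_j^\ell|^\beta-\eta\chi_js_j^\ell+\omega_j^\ell,
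\end{align}
where
\[
\omega_j(t)=\sum_{k=1}^nb_{jk}\big[g_k(x_k(t-\tau_{jk}(t)))+g_k(y_k(t-\tau_{jk}(t)))\big].
\]
By oddness, $|g_k(x_k)+g_k(y_k)|\le\gamma|e_k|$. Hence $|\omega_j(t)|$ is at most $\kappa$ times the largest value of $|e_k^R|,|e_k^I|$ on $[t-\tau,t]$ over the in-neighbors $k$ of $j$. The derivative of $|e_j^\ell|$ vanishes almost everywhere on the zero set of $e_j^\ell$. Therefore, for almost every $t$,
\begin{align}\label{di}
\frac{d}{dt}|e_j^\ell|\le-a|e_j^\ell|-\rho|e_j^\ell|^\beta+\big(|\omega_j|-\eta\chi_j\big)^+.
\end{align}
As in \cite{wang18,liuli}, the argument has two parts.

\emph{First, the error becomes small.} We show that for every $t'\ge0$,
\begin{align}\label{exp}
\|e(t)\|\le\|e_{t'}\|\exp(-\epsilon(t-t')),\qquad t\ge t'.
\end{align}
Take $C>\|e_{t'}\|$ and put $E(t)=C\exp(-\epsilon(t-t'))$. Suppose that $t''>t'$ is the first time with $\|e(t'')\|=E(t'')$. On $[t',t'']$ we have $|\omega_j|\le\kappa\exp(\epsilon\tau)E\le(a-\epsilon)E$. By (\ref{di}), each function $v=|e_j^\ell|-E$ satisfies $\dot v\le-av$ there. Since $v(t')<0$, we get $v(t'')<0$ for all $j,\ell$, a contradiction. This proves (\ref{exp}). In particular, $\|e_t\|\le K$ and $|\omega_j(t)|\le\eta$ for $t\ge T_1$.

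\emph{Second, one period of the schedule removes the error.} Put $t_i=t_0+ih$. We prove by induction on $i=0,\dots,L$ that
\begin{align}\label{inv}
e_j\equiv0\text{ on }[t_i-\tau,t_i]\qquad\text{for all }j\notin S_i.
\end{align}
For $i=0$ there is nothing to prove. Assume (\ref{inv}) for $i-1$, and put $Z=[n]\setminus(S_{i-1}\cup S_i)$. Let $M(t)$ be the largest value of $|e_k^R|,|e_k^I|$ on $[t_{i-1}-\tau,t]$ over $k\in Z$, with $M=0$ if $Z$ is empty. Then $M(t_{i-1})=0$.

A neuron $j\notin S_i$ either belongs to $P_i$ or has all its in-neighbors in $Z$. In both cases, (\ref{di}) gives
\begin{align}\label{stage}
\frac{d}{dt}|e_j^\ell|\le-\rho|e_j^\ell|^\beta+\kappa M(t)\qquad\text{a.e.\ on }[t_{i-1},t_i].
\end{align}
Applied to $j\in Z$, this yields $M(t)\le\kappa\int_{t_{i-1}}^tM$. Thus $M\equiv0$ on $[t_{i-1},t_i]$ by Gronwall's inequality. For every $j\notin S_i$, (\ref{stage}) and $|e_j^\ell(t_{i-1})|\le K$ now imply $e_j^\ell\equiv0$ on $[t_{i-1}+\delta,t_i]$. This is (\ref{inv}).

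For $i=L$ we obtain $e\equiv0$ on $[t_L-\tau,t_L]$, and (\ref{exp}) keeps the error at zero afterwards. Finally, $t_L-\tau=t_0+(L-1)\tau+L\delta$.
\end{proof}

\begin{rem}
The bracket in (\ref{new}) uses $A$, $f$ and both current states. One can keep only the constant $2H_j$ in it and treat each $a_{jk}$ as a connection with zero delay. The same proof then applies to the joint graph of $A$ and $B$, with $|a_{jk}|+|b_{jk}|$ in the definition of $\kappa$.
\end{rem}

We now turn to lower bounds. The master is placed at rest, $\Phi\equiv x^*$, so that $x\equiv x^*$ and finite time A-SYN forces $y$ to become constant. It is convenient to allow shared delays. Write $B=B_1+\dots+B_m$, where $B_p$ collects the weights that carry the delay $\theta_p(t)$. Independent delays correspond to $m=n^2$. The slave becomes
\begin{align}\label{slave2}
\dot y(t)=F(t,z_t)+\sum_{p=1}^mB_p\,g(y(t-\theta_p(t)))+V(t,z_t)s(t),
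\end{align}
where $F=-Dy+Af(y)+H+U$.

For $\phi\in\mathcal C$, let
\[
\sd\phi=\operatorname{span}\{\phi(\alpha)-\phi(\alpha'):\alpha,\alpha'\in[-\tau,0]\}.
\]
We write $\phi\leadsto\phi'$ if there are $\psi\in\mathcal C$ and a subspace $W\subseteq\sd{\phi'}$ such that
\begin{align}\label{rel}
\sd\phi+W\subseteq\sd\psi,\qquad
\dim\Big(W+\sum_{p=1}^mB_p\sd{g\circ\psi}\Big)\le\dim W+r.
\end{align}
In the next two lemmas, Assumption \ref{a1} holds, the master is at rest, and an $r$-relay controller and the function $\Psi$ are fixed.

\begin{lem}\label{rough}
There is a measurable map $\vartheta:[0,\infty)\to[0,\tau]^m$ with the following property. If $(\theta_1,\dots,\theta_m)=\vartheta$ on $[t_0,t_0+\tau]$, then every solution on $[0,t_0+\tau]$ satisfies $y_{t_0}\leadsto y_{t_0+\tau}$.
\end{lem}

\begin{proof}
List all pairs $(I_l,\theta^l)$, where $I_l\subset(0,\infty)$ is an open interval with rational ends and $\theta^l$ belongs to a countable dense subset of $[0,\tau]^m$. Choose successively disjoint, compact, nowhere dense sets $C_l\subset I_l$ of positive measure. This is possible because finitely many such sets leave a subinterval of $I_l$ uncovered. Put $\vartheta=\theta^l$ on $C_l$, and $\vartheta=0$ elsewhere. Then, for each $t>0$ and $\theta\in[0,\tau]^m$, there are times $t_\nu\to t$, outside any given null set, with $\vartheta(t_\nu)\to\theta$.

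Consider a solution. For $0<\varepsilon\le\tau$, let $W_\varepsilon$ be the span of the differences of values of $y$ on $[t_0,t_0+\varepsilon]$. These subspaces shrink as $\varepsilon$ decreases. So they equal a fixed $W\subseteq\sd{y_{t_0+\tau}}$ for all $\varepsilon$ up to some $\varepsilon_0>0$. In particular, $\dot y\in W$ almost everywhere on $(t_0,t_0+\varepsilon_0)$.

By continuity and finite dimension, $\sd{y_{t_0}}$ is spanned by finitely many differences taken at times in $(t_0-\tau,t_0]$. Choose $t\in(t_0,t_0+\varepsilon_0)$, not a switching time, so close to $t_0$ that all these times lie in $[t-\tau,t]$. With $\psi=y_t$, we have $\sd{y_{t_0}}+W\subseteq\sd\psi$.

Fix $\theta\in[0,\tau]^m$. Take $t_\nu\to t$ with $\vartheta(t_\nu)\to\theta$, such that (\ref{slave2}) holds at $t_\nu$ and $\dot y(t_\nu)\in W$. The bounded sequence $s(t_\nu)$ has a convergent subsequence, and passing to the limit gives
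\[
F(t,z_t)+\sum_{p=1}^mB_p\,g(\psi(-\theta_p))\in W+\operatorname{range}V(t,z_t).
\]
Subtract this relation for two vectors $\theta$ that differ only in the $p$-th entry. It follows that $B_p\sd{g\circ\psi}\subseteq W+\operatorname{range}V(t,z_t)$ for each $p$. Since $V$ has $r$ columns, (\ref{rel}) holds.
\end{proof}

The map $\vartheta$ is very irregular. A compactness argument replaces it by smooth delays.

\begin{lem}\label{smooth}
Let $O_0,O_1,\ldots$ be open subsets of $\mathcal C$ such that $\phi\in O_i$ and $\phi\leadsto\phi'$ imply $\phi'\in O_{i+1}$. Let $t_0\ge0$ and $t_i=t_0+i\tau$. Suppose that every solution on $[0,t_0]$ with all delays equal to $\tau/2$ has $y_{t_0}\in O_0$. Then there are $C^\infty$ delays $\theta_p:[0,\infty)\to[0,\tau]$ for which every solution has $y_{t_i}\in O_i$ for all $i\ge0$.
\end{lem}

\begin{proof}
Set all delays equal to $\tau/2$ on $[0,t_0]$. Suppose that smooth delays have been defined on $[0,t_i]$, that they equal $\tau/2$ near $t_i$, and that every solution on $[0,t_i]$ has $y_{t_i}\in O_i$.

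By mollification, choose smooth maps $\theta^\nu:[t_i,t_{i+1}]\to[0,\tau]^m$ that converge to $\vartheta$ almost everywhere and whose entries equal $\tau/2$ near both ends. We claim that, for some $\nu$, the extension by $\theta^\nu$ forces $y_{t_{i+1}}\in O_{i+1}$ for every solution. The lemma then follows by induction.

If the claim fails, each $\nu$ gives a solution $z^\nu$ on $[0,t_{i+1}]$, with relay output $s^\nu$, such that $y^\nu_{t_{i+1}}\notin O_{i+1}$. By well-posedness these solutions are uniformly bounded. By the equations they are then uniformly Lipschitz on $[0,t_{i+1}]$. Along a subsequence, $z^\nu\to z$ uniformly and $s^\nu\to s$ weakly in $L^2$.

The delayed terms and the maps in (\ref{general}) converge boundedly almost everywhere. So the integral form of the equations passes to the limit, with delays $\vartheta$ on $[t_i,t_{i+1}]$. The real components of $s$ lie in $[-1,1]$. At almost every time where a real component of $\sigma(t,z_t)$ is nonzero, the corresponding component of $s^\nu(t)$ equals its sign for all large $\nu$. Hence $s(t)\in\Sign\sigma(t,z_t)$ almost everywhere, and $z$ is a solution.

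The induction hypothesis gives $y_{t_i}\in O_i$, and Lemma \ref{rough} gives $y_{t_{i+1}}\in O_{i+1}$. Since $O_{i+1}$ is open, this contradicts $y^\nu_{t_{i+1}}\notin O_{i+1}$.
\end{proof}

\begin{thm}\label{t2}
Suppose that Assumptions \ref{a1} and \ref{a2} hold and the delays are independent. Fix any $r$-relay controller. Let $\Phi\equiv x^*$ and $\Psi_j(\alpha)=-x_j^*+\varepsilon\alpha^j$, with any $\varepsilon>0$.
\begin{enumerate}
\item[(i)] If $r<w$, there are $C^\infty$ delays for which no solution has a finite settling time.
\item[(ii)] If $r\ge w$ and $T<(L_r-1)\tau$, there are $C^\infty$ delays for which the settling time of every solution exceeds $T$.
\end{enumerate}
\end{thm}

\begin{proof}
For $\phi\in\mathcal C$, let $\act\phi$ be the set of $k$ such that $\phi_k$ is not constant. Equivalently, it is the set of coordinates that do not vanish identically on $\sd\phi$. Put
\[
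O_i=\{\phi\in\mathcal C:L_r(\act\phi)\ge L_r-i\},
\]
with the convention $\infty-i=\infty$. A small perturbation of $\phi$ cannot remove an element from $\act\phi$. So $O_i$ is open by (\ref{Lprop}).

Let $\phi\leadsto\phi'$, with $\psi$ and $W$ as in (\ref{rel}). Put $S=\act\phi$, and let $J$ be the set of coordinates that do not vanish identically on $W$. Then $J\subseteq\act\phi'$ and $S\cup J\subseteq\act\psi$.

For $k\in S\cup J$, the function $g_k\circ\psi_k$ is not constant, because $g_k$ is injective. Each weight has its own matrix $B_p$. Therefore $\sum_pB_p\sd{g\circ\psi}$ contains $\mathbf 1_j$ for every $j\in N(S\cup J)$.

The projection onto the coordinates outside $J$ annihilates $W$. By (\ref{rel}), it maps $W+\sum_pB_p\sd{g\circ\psi}$ onto a space of dimension at most $r$. Thus $|N(S\cup J)\setminus J|\le r$, that is, $S\to J$ is a move. By (\ref{Lprop}),
\[
L_r(\act\phi')\ge L_r(J)\ge L_r(\act\phi)-1.
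\]
Hence $\phi\in O_i$ implies $\phi'\in O_{i+1}$.

Take any $t_0\in[0,\tau)$. The segment $y_{t_0}$ contains the restriction of $\Psi$ to $[t_0-\tau,0]$, so $\act y_{t_0}=[n]$ and $y_{t_0}\in O_0$. Lemma \ref{smooth} gives smooth delays for which $y_{t_0+i\tau}$ is nonconstant for every solution and every $i<L_r$. For these $i$,
\[
e\not\equiv0\quad\text{on }[t_0+(i-1)\tau,\ t_0+i\tau].
\]
If $r<w$, then $L_r=\infty$ by Lemma \ref{mono}, and (i) follows. If $2\le L_r<\infty$, the choice $i=L_r-1$ shows that the settling time exceeds $t_0+(L_r-2)\tau$. Taking $t_0$ close to $\tau$ proves (ii). For $L_r=1$, (ii) is trivial.
\end{proof}

\begin{cor}\label{exact}
Suppose that Assumptions \ref{a1} and \ref{a2} hold and the delays are independent. An $r$-relay controller achieving finite time A-SYN exists if and only if $r\ge w$. In that case,
\[
T_r(K)=(L_r-1)\tau\qquad\text{for every }K>0.
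\]
Moreover, $w=n$ if and only if $B$ has no zero entry.
\end{cor}

\begin{proof}
For the upper bound, apply Theorem \ref{t1}, where $t_0=0$ if $\|e_0\|\le K$, and let $\rho\to\infty$. For the lower bound, apply Theorem \ref{t2} with $\varepsilon$ small. For the last claim, note that $c(X_i,X_{i-1})\le n-i+1$. So $w=n$ exactly when $N(\{k\})=[n]$ for every $k$.
\end{proof}

\begin{rem}
Let all $b_{jj}\ne0$ and let the graph be symmetric. By (\ref{pw}) and the known values of pathwidth \cite{bodlaender}, $w=2$ for a chain, $w=3$ for a ring, and $w=q+1$ for a $q\times q$ grid with $q\ge2$. Also $w=O(\log n)$ for trees and $w=O(\sqrt n)$ for planar graphs. For bounded-degree expanders, taking $|X_i|=\lfloor n/2\rfloor$ shows that $w$ is proportional to $n$.
\end{rem}

\begin{rem}
If all $b_{jj}\neq0$ and $r\ge w$, then
\[
\lceil n/r\rceil\le L_r\le\lceil n/(r-\dpw)\rceil.
\]
Indeed, a move removes at most $r$ neurons. Conversely, one can remove $r-\dpw$ neurons per move along an optimal chain, since $c(S,J)\le c(S,S)+|S\setminus J|$. Thus relays and settling time trade off almost inversely once $r\ge2\dpw$.
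\end{rem}

\begin{rem}
Theorem \ref{t2} concerns every solution, and $\sigma\equiv0$ is allowed. It therefore covers arbitrary bounded signals in the $r$ channels, not only sign laws, as long as the system is well-posed in this form. A real sign function is a special relay (take $\sigma^I\equiv1$ and absorb the resulting term in $U$ and $U_0$). Hence the least number of real sign functions lies between $w$ and $2w$.
\end{rem}

Finally, we show how the answer depends on the asynchrony of the delays. The dimension count below is the usual one for generic dimension expanders; see \cite{lubotzky,reineke} for this notion and for sharp results on unrestricted matrices. In our setting the two matrices must have disjoint supports.

\begin{thm}\label{t3}
Suppose that Assumption \ref{a1} holds and $g_k(z)=z$ for all $k$.
\begin{enumerate}
\item[(i)] If all $\tau_{jk}$ equal one unknown function, then for every $B$ a memoryless $1$-relay controller achieves finite time A-SYN.
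\item[(ii)] Let $\tau_{jj}=\theta_1$ for all $j$ and $\tau_{jk}=\theta_2$ for all $j\ne k$, where $\theta_1,\theta_2$ are unknown. Let $n\ge5$. There is a proper algebraic subset of $\C^{n\times n}$ such that, if $B$ lies outside it and the master has an equilibrium, no controller with fewer than $\lfloor n/5\rfloor$ relays achieves finite time A-SYN.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By Schur's theorem, there is a unitary $Q$ such that $\widetilde B=Q^*BQ$ is upper triangular. Put $\widetilde e=Q^*e$ and
\[
u=De-2H-A\big(f(x)+f(y)\big)+Q\widetilde u.
\]
With $\theta$ the common delay, we get $\dot{\widetilde e}(t)=\widetilde B\,\widetilde e(t-\theta(t))+\widetilde u(t)$. The chain $X_i=[i]$ shows that $\widetilde B$ has width at most $1$. Let $\widetilde u$ be the second line of (\ref{new}), built for $\widetilde e$, $\widetilde B$ and $r=1$, with $\mu>\kappa$ and $\eta\ge\kappa K$. Then $\widetilde e$ satisfies (\ref{closed}) with $d_j=0$, and the proof of Theorem \ref{t1} applies.

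(ii) It suffices to treat $r=\lfloor n/5\rfloor-1$, so that $n-5r\ge5$. Put $q=\lfloor(n-r)/2\rfloor$ and $q'=n-r-q$. Let $\mathcal B$ be the set of pairs $(C_1,C_2)$ of $n\times n$ matrices for which there are subspaces $X\subseteq Y$ with
\[
\dim X=q,\qquad\dim Y=q+r,\qquad C_1X+C_2X\subseteq Y.
\]
These flags form a projective variety of dimension $qq'+r(n-r)$, and each flag imposes $2qq'$ independent linear conditions on the pair. Hence $\mathcal B$ is a closed algebraic set of codimension at least
\[
qq'-r(n-r)\ge\frac{(n-r)(n-5r)-1}{4}\ge\frac{5(n-r)-1}{4}\ge n+1.
\]

Consider the map $(P,C_1,C_2)\mapsto(PC_1P^{-1},PC_2P^{-1})$, where $P$ is invertible, $C_1$ is diagonal and $C_2$ has zero diagonal. At a point $(I,C_1,0)$ where $C_1$ has distinct diagonal entries, its differential is
\[
(\dot P,\dot C_1,\dot C_2)\mapsto(\dot C_1+\dot PC_1-C_1\dot P,\ \dot C_2).
\]
This has rank $2n^2-n>\dim\mathcal B$, so the image of the map is not contained in $\mathcal B$.

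Now let $B_1$ and $B_2$ be the diagonal and off-diagonal parts of $B$. Since $\mathcal B$ is invariant under simultaneous conjugation, the matrices $B$ with $(B_1,B_2)\in\mathcal B$ form a proper algebraic subset. Fix $B$ outside it.

The set $O=\{\phi\in\mathcal C:\dim\sd\phi>q\}$ is open. Suppose that $\phi\in O$, $\phi\leadsto\phi'$ and $\phi'\notin O$. In (\ref{rel}) we then have $\dim W\le q<\dim\sd\psi$. Choose $X$ of dimension $q$ with $W\subseteq X\subseteq\sd\psi$. By (\ref{rel}),
\[
\dim(X+B_1X+B_2X)\le(\dim W+r)+(q-\dim W)=q+r.
\]
This contradicts $(B_1,B_2)\notin\mathcal B$.

Take $\Phi$ and $\Psi$ as in Theorem \ref{t2}. Then $\sd\Psi=\C^n$, so Lemma \ref{smooth} applies with $t_0=0$ and all $O_i=O$. It gives smooth $\theta_1,\theta_2$ for which $y$ never becomes constant.
\end{proof}

\section{Numerical example}\label{nu}

The numbers in this section are computed from the formulas above; no simulation is involved. Consider a chain of $n\ge2$ neurons, where $b_{jk}\ne0$ exactly when $|j-k|\le1$. By (\ref{pw}), $w=2$. We claim that
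\begin{align}\label{chain}
L_r=\Big\lceil\frac{n-1}{r-1}\Big\rceil,\qquad r\ge2.
\end{align}
The sets $S_0=[n]$ and $S_i=\{j\in[n]:j>1+i(r-1)\}$, $i\ge1$, give a sequence of moves of this length.

Conversely, consider a move $S\to J$ with $S\neq\emptyset$. If $S\cup J=[n]$, then at most $r$ neurons lie outside $J$. Otherwise $N(S\cup J)\setminus J$ contains $S\setminus J$ and also a neuron outside $S\cup J$, so $|S\setminus J|\le r-1$. By induction, at most $1+i(r-1)$ neurons lie outside the set reached after $i$ moves. This proves (\ref{chain}).

Now take $n=101$, $\tau=1$, $d_j=1$, $A=0$ and $H=0$. Let $b_{jk}=0.3+0.4i$ for $|j-k|\le1$, and let $f_k(z)=g_k(z)=\tanh z^R+i\tanh z^I$. Corollary \ref{exact} gives the following optimal settling times.
\[
\begin{array}{c|ccccccc}
r&0,\,1&2&3&11&51&100&101\\\hline
T_r(K)&\text{impossible}&99&49&9&1&1&0
\end{array}
\]
Here $\gamma=1$ and $\kappa=1.5\sqrt2<2.2$. Choose $K=1$, $\mu=2$, $\eta=2.2$, $\beta=1/2$ and $\rho=200$, so that $\delta=0.01$. With $r=2$, the relays act on neurons $i$ and $i+1$ during the $i$-th stage. By Theorem \ref{t1}, every solution with $\|e_0\|\le1$ has settled by time $100$, and no $2$-relay controller can guarantee a time below $99$. The controller of \cite{liuli} uses $101$ relays for this network.

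\section{Conclusion}\label{conclude}

In this paper, the discontinuous part of finite time A-SYN controllers has been measured exactly, for CVNNs with independent unknown bounded delays, injective delayed activations and a master with an equilibrium. Within the class of Definition \ref{ctrl}, the least number of relays is the width $w$, and the optimal settling time with $r\ge w$ relays is $(L_r-1)\tau$. One relay per neuron, as in \cite{liuli}, is necessary precisely when every delayed weight is nonzero.

Some questions remain open. The delays in our lower bounds are smooth but may vary rapidly, and a bound on $|\dot\tau_{jk}|$ may change the answer. Saturating activations are covered by the upper bound only. We have also not determined the exact number of real sign functions, or the exact number of relays for two delays.

\end{document}
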